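# Forward Stagewise Regression Tuned for Prediction Can Select Consistently on Some Nearly Orthogonal Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Leng, Lin and Wahba proved that, for orthogonal designs, the Lasso, the Lars and the Forward Stagewise regression are inconsistent variable selectors when tuned for prediction. They expected the same for general designs. We study how far this extends for the Forward Stagewise regression with infinitesimal steps and Gaussian noise. Suppose there are $s\ge1$ important and $q\ge1$ superfluous variables, and the Gram matrix is within $\delta\le1/2$ of the identity in operator norm. For every $\delta>0$ we construct such a design, with a special coefficient vector, on which the procedure selects the right model with probability at least $1-Cqs^{-c\delta^3}$. The tuning may use the true loss or an independent replicate of the response. On the same problem the Lasso and the Lars, tuned by the true loss over their whole paths, succeed with probability at most $0.96^q+2/s$. Conversely, for every such design and coefficient vector, the variables entered by the loss-tuned Forward Stagewise regression are exactly the important ones with probability at most $C(\delta+s^{-1/2})\sqrt{\log(s+q)}$. Thus, for fixed $q$ and $s\to\infty$, consistency is impossible when $\delta\ll(\log s)^{-1/2}$ and possible when $\delta\gg(\log s)^{-1/3}$.

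Keywords: consistent model selection, early stopping, Forward Stagewise regression, Lars, Lasso

## 1 Introduction

The Forward Stagewise regression (the FSW) repeatedly takes a small step along the covariate most correlated with the residual. Efron, Hastie, Johnstone & Tibshirani (2004) related its small-step limit to the Lars and to the Lasso of Tibshirani (1996), and the three paths coincide for orthogonal designs. This paper asks whether the three procedures also select alike, once tuned for prediction, when the design is almost orthogonal.

We work with the model
$$\mathbf y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$
where the columns $\mathbf x_1,\dots,\mathbf x_d$ are centered and have unit length. Let $S=\{j:\beta_j\neq0\}$, $s=|S|\geq 1$ and $q=d-s\ge1$. The Gram matrix $G=X^TX$ satisfies $\|G-I\|\le\delta\le1/2$ in operator norm. A procedure is tuned for prediction if it minimizes the squared loss $SL=|X(\hat\beta-\beta)|^2$ along its path.

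Leng, Lin & Wahba (2004) showed that, for $G=I$, each of the three procedures so tuned misses $S$ with a probability bounded away from zero uniformly in $n$. They also treated two correlated covariates, and expected the conclusion to hold for general designs. Work on the Lasso supports this. Meinshausen & Bühlmann (2006) gave a graphical model in which the prediction oracle fails with probability tending to one. Lyu, Tai, Kolar & Aragam (2024) bounded its probability of success for Gaussian random designs in terms of the sparsity and the condition number. Less is known about the FSW. Hastie, Taylor, Tibshirani & Walther (2007) characterized it as a monotone version of the Lasso, and observed that it overfits more slowly with correlated covariates. Vogt (2018) separated $L_2$Boosting from the Lasso by a noiseless example, with $d>n$, in which boosting is the one that fails.

We show that the FSW tuned for prediction can be consistent as $s\to\infty$, on designs whose condition numbers tend to one. Theorem 4.1 gives a design and a coefficient vector for which it succeeds with probability at least $1-Cqs^{-c\delta^3}$. If $q$ also grows slowly, the Lasso and the Lars succeed on the same data with probability tending to zero. Since $s$ grows, this does not contradict a bound whose constant may depend on $s$. It shows that any such constant must approach one polynomially fast in $s$, for every fixed $\delta>0$. Theorem 5.1 shows that the success probability of the FSW tends to zero whenever $(\delta+s^{-1/2})\sqrt{\log d}\to0$.

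The reason for the difference is as follows. In the Lasso and the Lars every selected variable keeps the maximal correlation with the residual. Once the important variables are in, the fit therefore contains all the noise in their span. The FSW can stop updating a variable. In our example it has stopped updating almost all of them by the time the signal is fitted, and part of that noise is still in the residual. Going on would fit this noise and raise the loss, so the tuning stops before a superfluous variable enters.

Section 2 collects facts about the FSW path. Section 3 constructs the design and section 4 analyzes it. Section 5 proves the converse, and section 6 discusses the scope of the results. The letters $c,C$ denote positive absolute constants, and $|\cdot|$ is the Euclidean norm.

## 2 The Forward Stagewise path

In the proofs we take $\sigma=1$ and replace $\mathbf y$ and $\epsilon$ by their projections on the column space. By the FSW we mean the infinitesimal version, indexed by the largest absolute correlation $\lambda$. Write $\hat\beta(\lambda)$ for the estimate, $r=\mathbf y-X\hat\beta$ and $\hat c=X^Tr$. We set $\hat\beta=0$ for $\lambda\ge|X^T\mathbf y|_\infty$, and we have $r(0)=0$.

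Time runs in the direction of decreasing $\lambda$, and a dot denotes $-d/d\lambda$. We call $b=\dot{\hat\beta}$ the *speeds* and $a=Gb$ the *rates*, and put $u=Xb$. Variable $j$ is *on the boundary* if $|\hat c_j|=\lambda$.

The path is continuous and piecewise linear. Its direction at a knot is the nonnegative least squares fit of $r$ on the signed boundary variables (Efron et al. 2004; Hastie et al. 2007, Theorem 1). Equivalently, $u$ is the shortest vector with $\mathrm{sign}(\hat c_j)\mathbf x_j^Tu\ge1$ for all $j$ on the boundary. In particular,
$$|\hat c_j|\le\lambda,\qquad b_j\hat c_j=\lambda|b_j|\quad\text{for all }j.\tag{2.1}$$
Any two paths obeying (2.1), even for different designs, satisfy
$$(b_j-b_j')(\hat c_j-\hat c_j')\ge0.\tag{2.2}$$
For a common design, summing over $j$ shows that $|r-r'|$ never increases. Hence (2.1) determines the path, and $r(\lambda)$ is 1-Lipschitz in $\mathbf y$.

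Since $a_j=\mathrm{sign}(b_j)$ when $b_j\ne0$, we have $|b|^2/2\le|u|^2=|b|_1$. It follows that
$$|b|\le2\sqrt d,\qquad |u|^2\le2d,\qquad (|r|^2)^{\cdot}=-2\lambda|u|^2.\tag{2.3}$$
Moreover $|u|$ never decreases, because the constraints that determine one direction are still present at the next knot.

The loss is $SL(\lambda)=|r(\lambda)-\epsilon|^2$. The FSW has selected a variable once its coefficient has moved. For the Lasso and the Lars, selected means nonzero. In Theorem 4.1 the two meanings agree. Our lower bounds on the probability of success hold for all minimizers of the loss simultaneously, and our upper bounds allow the most favorable minimizer.

## 3 A nearly orthogonal example

In this section $G$ denotes the $s\times s$ Gram matrix of the important variables. Let $\gamma=\delta/C_1\le1/4$, where $C_1$ is a large absolute constant. Assume that $\delta^3\log s$ exceeds a sufficiently large absolute constant. Put
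$$J=\lfloor\tfrac1{10}\log_2s\rfloor,\qquad L=2^{J+2},\qquad p=L^2,\qquad R=\lfloor(1+\gamma)^J\rfloor .$$
Then $p\le16s^{1/5}$, $R\le s^{1/20}$ and $\log R\asymp\gamma\log s\ge(\log s)^{2/3}$. Fixed powers of $\gamma^{-1}\log s$ can therefore be absorbed into small powers of $R$.

The first lemma passes the motion from one group of variables to another. The speeds are small at the point where the change takes place.

**Lemma 3.1.** *There are a $p\times p$ matrix $K$ with $\|K\|\le C\gamma$, and vectors $v^k,w^k\in[0,2]^p$ for $k\in\{0,L,L+1,\dots,p-L,p\}$, with the following properties. We have $v^0=w^p=\mathbf 1$, $v_i^k=0$ for $i\le k$, $w_i^k=0$ for $i>k$, and*
$$Kw^k=K^Tv^k=\mathbf 1-v^k-w^k.\tag{3.1}$$
*With the outer sum taken over consecutive indices $k'<k$,*
$$\sum\ \sum_{k'<i\le k}(v_i^{k'}+w_i^k)\le6p/R.\tag{3.2}$$

The proof uses a polynomial with small argument and widely varying modulus. This classical phenomenon also underlies the logarithmic growth of triangular truncation (Kwapień & Pełczyński 1970).

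*Proof.* Let $\psi_i(z)=2^{-i}\sum_{l=1}^{2^i}z^l$ and
$$f^\circ=\prod_{i=1}^J\frac{1+\gamma\psi_i}{1+\gamma},\qquad \nu=\frac{2(f^\circ)'(1)}L\le\gamma,\qquad f(z)=f^\circ(z)(1+\nu-\nu z^{L/2})=\sum_lf_lz^l .$$
Then $\deg f<L$, $f(1)=1$ and $f'(1)=0$. At the point of the unit circle with argument $t\in[-\pi,\pi]$, we have $|\mathrm{Im}\,\psi_i|\le\min\{2^i|t|,\pi/(2^i|t|)\}$. These bounds have a bounded sum, so $|\arg f|\le C\gamma$ and
$$|f-\bar f|\le C\gamma|f|\quad\text{on the unit circle.}\tag{3.3}$$
Let $F(l)=\sum_{i\le l}f_i$. The coefficients of $f^\circ$ are nonnegative, so $0\le F\le1+\nu$. Also $F(0)\le2/R$ and $\sum_{l\ge0}(1-F(l))=f'(1)=0$.

For $L\le k\le p-L$ put $w_i^k=F(k-i)$ and $v_i^k=F(i-k-1)$. The sum in (3.2) is at most $2pF(0)+8L\le6p/R$.

To define $K$, consider sequences $\theta$ on $\mathbb Z$ that are constant on $(-\infty,L]$ and constant on $(p-L,\infty)$. For $1\le i\le p$ put
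$$(W\theta)_i=\sum_lf_l\theta_{i+l},\qquad (W'\theta)_i=\sum_lf_l\theta_{i-l}.$$
We first show that $|W\theta|=|W'\theta|$. Cut $\theta$ to zero far from $[1,p]$ on both sides. By Parseval's identity the two convolutions have equal norms on $\mathbb Z$. Outside $[1,p]$ they differ only near the cuts. At each cut their sums of squares differ by a multiple of $\sum_{l\ge0}\{1-F(l)^2+(1-F(l))^2\}=0$.

Next extend $\theta|_{[1,p]}$ to have period $2p$ and satisfy $\theta_{1-i}=\theta_i$. The two cyclic convolutions equal $W\theta$ and $W'\theta$ on $[1,p]$, and are interchanged on the reflected half. Parseval's identity and (3.3) give $|W\theta-W'\theta|\le C\gamma|W\theta|$.

Thus $U:W\theta\mapsto W'\theta$ is a linear isometry between two subspaces of $\mathbb R^p$, and it moves unit vectors by at most $C\gamma$. Constant $\theta$ gives $U\mathbf 1=\mathbf 1$. The indicator of $(-\infty,k]$ gives $Uw^k=\mathbf 1-v^k$, which also holds for $k=0,p$. Let $\Pi_1,\Pi_2$ be the projections on the domain and range of $U$, and put
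$$K=(U-I)\Pi_1-\Pi_2(I-\Pi_1).$$
Both terms have norm at most $C\gamma$. We have $K=U-I$ on the domain and $K^T=U^{-1}-I$ on the range, which gives (3.1). □

We now build the design in three stages.

**Sites.** Take groups $V_0,\dots,V_R$ of $p$ sites each, joined in a path. Attach three further groups as leaves to each $V_g$ with $g\ge1$. Call a group even or odd according to its distance from $V_0$. Let $E$ be the symmetric matrix whose block is $K$ for an even group (rows) and an adjacent odd group (columns), and zero for nonadjacent groups. Then $\|E\|\le5\|K\|$.

For $g=1,\dots,R$ we pass the motion from $V_{g-1}$ to $V_g$. The even one of these two groups has speeds $v$, the odd one has speeds $w$, and all other speeds are zero. The pair $(v,w)$ runs through Lemma 3.1, forwards if $g$ is odd and backwards if $g$ is even. By (3.1), the rates for the matrix $I+E$ are

- $\mathbf 1-w$ on the even working group and $\mathbf 1-v$ on the odd one;
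- $\mathbf 1-v-w$ on their other neighbors, and zero elsewhere.

All rates lie in $[-1,1]$.

Number all these steps $k=1,\dots,N$, where $N\le Rp$. In step $k$ a block $I_k$ of indices passes from some $V_{g-1}$ to $V_g$. Let $D_k$ consist of the sites with index in $I_k$ that lie in $V_{g-1}$ or in a leaf of $V_g$. These sets are disjoint, and $D_k$ has zero speed from step $k$ on. Let $e^k$ equal one minus the rate after step $k$ on $D_k$, and zero elsewhere. Its entries are speeds of the incoming block, so
$$0\le e^k_j\le2,\qquad \sum_k|e^k|_1\le24p.\tag{3.4}$$

**Variables.** The three sites with a common index in the leaves of one $V_g$ form a *triple*, numbered 1, 2, 3. Let $E_1$ be symmetric, with entry $2\gamma$ between sites 1 and 3 of each triple, entry $\gamma$ between sites 2 and 3, and zeros elsewhere. Replace each site by a *class* of $m$ variables, with Gram matrix
$$I+E\otimes\Pi+E_1\otimes(I_m-\Pi),\qquad \Pi=\mathbf 1\mathbf 1^T/m .$$
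The last term has no effect on vectors that are constant on classes.

For each $k$ add two classes $H_k^+,H_k^-$ of $n_k=\lceil2m|e^k|_1/\gamma^2\rceil$ variables each. A variable of $H_k^\pm$ has inner product $\pm e_j^k/n_k$ with every variable of site $j$. The added variables are mutually orthonormal. Since the $D_k$ are disjoint and $m|e^k|^2/n_k\le\gamma^2$, the new off-diagonal part has norm at most $\sqrt2\gamma$. Also add a padding class $H_0$, orthonormal and orthogonal to the rest. Call the resulting Gram matrix $G_0$.

At step $k$, give every variable of a site the speed of that site. Give speed 1 to $H_1^+,\dots,H_k^+$ and $H_1^-,\dots,H_{k-1}^-$, and speed 0 to the other added classes. This adds $e^k$ to the rates of the sites, making them equal to 1 on $D_k$. The rate of $H_l^\pm$ equals its speed if $l\le k$. If $l>k$, its absolute value is at most $2m|e^l|_1/n_l\le\gamma^2$.

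Form a list of sets $B_1,\dots,B_T$, where $B_1$ consists of the variables of $V_0$, with speed 1. For each step $k$, using the speeds of that step, continue the list as follows.

1. Add together the block $I_k$ of $V_g$, the class $H_k^+$ and, if $k>1$, the class $H_{k-1}^-$.
2. Remove the classes in block $I_k$ of $V_{g-1}$, one at a time.
3. For each triple in $D_k$, add and then remove its class 1. Do the same with class 3, with class 1 again, and with class 2.

End the list by adding $H_N^-$ and $H_0$ with speed 1.

Let $Z_t=B_{t-1}\setminus B_t$, with $B_0=\emptyset$. The speeds $\bar b^t\ge0$ attached to $B_t$ are supported in $B_t$. The rates $\bar a^t=G_0\bar b^t$ lie in $[-1,1]$ and equal 1 on $B_t\cup Z_t$. Outside $B_T$ we have $\bar a^T=0$.

**Strict inequalities.** Let $g^t$ equal $0$ on $B_t$, $1$ on $Z_t$ and $-\bar a^t$ elsewhere. Put $\pi^t=g^t-G_0\mathbf 1_{B_t}$ and $\pi^0=0$. Add orthonormal variables $o_1,\dots,o_T$, each a class by itself. The inner products of $o_t$ with the old variables are $\eta(\pi^t-\pi^{t-1})$, for a small $\eta>0$. This defines $G$.

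Enlarge $B_t$ by $o_1,\dots,o_t$. Let $b^t$ be the vector supported in $B_t$ for which $a^t=Gb^t$ equals 1 on $B_t$. As $\eta\to0$, the variables $o_1,\dots,o_t$ have speeds $1+O(\eta)$, and the later ones have rates $O(\eta)$. On the old variables,
$$b^t=\bar b^t+\eta\mathbf 1_{B_t}+O(\eta^2),\qquad a^t=\bar a^t+\eta g^t+O(\eta^2).$$
For small enough $\eta$, the matrix $G$ has unit diagonal, $\|G-I\|\le C\gamma\le\delta$, and the following hold.

(i) $b^t>0$ on $B_t$, $a^t>1$ on $Z_t$, and $|a_j^t|<1$ outside $B_t\cup Z_t$. Outside $B_T$, $|a_j^T|\le1/2$.

(ii) Each change in the list is an *addition*, with $Z_t=\emptyset$, or an *exchange*, in which only $o_t$ is added and one class $Z_t$ is removed. In an exchange, $Z_t\cap B_{t+1}=\emptyset$. The last change is an addition, and every variable lies in some $B_t$.

Take $m$ as large as possible with at most $s$ variables in all, and let $H_0$ make the total exactly $s$. By (3.4), raising $m$ by one adds $O(Rp)$ variables, so $|H_0|=O(Rp)$. There are $O(Rp)=O(s^{1/4})$ classes, and
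$$Rpm\asymp s,\qquad m\ge cs^{3/4},\qquad |B_T|\le Cs/(\gamma^2R).\tag{3.5}$$

## 4 Model selection in the example

Only the Gram matrix matters, so we represent the important variables by $X=G^{1/2}$ in $\mathbb R^s$. The superfluous variables are added at the end. Put $u^t=Xb^t$.

**Lemma 4.1.** *There are $\beta^0\in(0,\infty)^s$ and knots $\lambda_1>\dots>\lambda_T=1>\lambda_{T+1}=0$ such that the FSW for $\mathbf y=X\beta^0$ has speeds $b^t$ on $(\lambda_{t+1},\lambda_t)$. Its boundary set is $B_t$ on this interval and $B_{t-1}\cup B_t$ at $\lambda_t$, always with positive correlations.*

*Proof.* We construct $\hat c(\lambda)=\int_0^\lambda a$ upwards from $\lambda=0$, using the rates $a^t$ on the $t$th interval. By (i) and (ii) the assertions hold on $(0,1]$.

Suppose they hold up to $\lambda_{t+1}$. Above this level the variables of $B_t$ stay on the boundary, and those outside $B_t\cup Z_t$ are strictly inside. If $Z_t$ is empty, take $\lambda_t=\lambda_{t+1}+1$. Otherwise $Z_t$ starts strictly inside, by (ii). Its variables have a common correlation, which grows at a rate above 1. Let $\lambda_t$ be the level at which it reaches the boundary.

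Put $\beta^0=\sum_t(\lambda_t-\lambda_{t+1})b^t$ and $\hat\beta(\lambda)=\int_\lambda^{\lambda_1}b$. Then $G(\beta^0-\hat\beta)=\hat c$ and (2.1) holds. □

Let $P$ be the projection on the space $\mathcal C$ of vectors constant on classes. Let $Q_t$ be the projection on the orthogonal complement of the columns in $B_t$, and put $M=Q_T\cdots Q_1$. By construction $P$ commutes with $G$, and hence with $X$ and each $Q_t$.

**Lemma 4.2.** *Let $\mathbf y=X\beta^0+\epsilon$ with $|\epsilon|$ small enough. At $\lambda=1/2$ the boundary set is $B_T$, and*
$$r(\lambda)=\lambda Xb^T+M(I-P)\epsilon+\rho_0,\qquad \rho_0\in\mathcal C,\quad|\rho_0|\le|P\epsilon|,\tag{4.1}$$
*where $b^T$ is the last vector of speeds.*

*Proof.* Let $\bar r$ be the residual when the noise is $P\epsilon$. Put $\tau_t=(\lambda_t+\lambda_{t+1})/2$ and $\tau_0=\lambda_1+1$. We show by induction that at $\tau_t$ both paths have boundary set $B_t$, that $\bar r\in\mathcal C$, and that $r-\bar r=Q_t\cdots Q_1(I-P)\epsilon$.

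Both residuals stay within $|\epsilon|$ of the noiseless one. So on $[\tau_t,\tau_{t-1}]$ only variables of $B_{t-1}\cup B_t$ can reach the boundary, and only on the positive side.

For an addition, put $\omega=(I-Q_t)r-\lambda u^t$. Then $\mathbf x_j^T\omega=\hat c_j-\lambda\le0$ on $B_t$, and (2.1) gives
$$\tfrac12(|\omega|^2)^\cdot=\sum_{j\in B_t}b_j^t(\hat c_j-\lambda)\le-\tfrac12|\omega|\min_{j\in B_t}b_j^t .$$
Since $|\omega(\lambda_t)|\le|\epsilon|$, we get $\omega(\tau_t)=0$ for small $|\epsilon|$. Only variables of $B_t$ have moved, so $r(\tau_t)=\tau_tu^t+Q_tr(\tau_{t-1})$. The same holds for $\bar r$, and the induction continues.

For an exchange, (2.1) is satisfied by using $b^{t-1}$ until $o_t$ reaches the boundary, which happens near $\lambda_t$, and using $b^t$ afterwards. The column of $o_t$ lies in $\mathcal C$ and $r-\bar r\perp\mathcal C$, so both paths switch at the same level. Hence $r-\bar r$ is unchanged. It is orthogonal to the columns in $B_t$, so $Q_t$ fixes it. Also $\bar r$ stays in $\mathcal C$.

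Finally, let $\rho_0$ be $\bar r(1/2)$ minus the noiseless residual. □

**Theorem 4.1.** *For all $0<\delta\le1/2$ and $s,q\ge1$ there are a correlation matrix within $\delta$ of $I_{s+q}$, whose last $q$ variables are uncorrelated with all others, and a vector $\beta^0\in(0,\infty)^s$, with the following properties. Let $X$ have this Gram matrix, and let $\beta=(\theta\sigma\beta^0,0)$ for any $\theta\ge1$.*

*(a) With probability at least $1-Cqs^{-c\delta^3}$, the FSW selects exactly $S$, with positive coefficients, at every $\lambda$ for which $SL(\lambda)\le\min SL+\sigma^2s^{3/4}$.*

*(b) The same bound holds when $\lambda$ minimizes $|\mathbf y^*-X\hat\beta(\lambda)|^2$, where $\mathbf y^*$ is an independent copy of $\mathbf y$.*

*(c) The Lasso and the Lars, tuned for prediction over their whole paths, each select $S$ with probability at most $0.96^q+2/s$.*

Any $n>d$ is allowed. The usual scaling, with columns of length $\sqrt n$ and a fixed coefficient vector, corresponds to $\theta$ proportional to $\sqrt n$.

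*Proof.* If $\delta^3\log s$ is below the constant required in section 3, then (a) and (b) are void for large $C$, and we take the identity matrix. Otherwise we use the design above. In (a) and (b) we may also assume $q\le s$. The first three steps involve only the important variables.

*1. The path down to a logarithmic level.* Put $\lambda^+=6\sqrt{\log s}$. The path is homogeneous in $(\mathbf y,\lambda)$. Multiply $\beta^0$ by a large constant, so that $\min_j\beta_j^0\ge s$ and Lemma 4.2 applies, at a level above $\lambda^+$, whenever $|\epsilon|^2\le2s$. This remains true for every $\theta\ge1$.

We compare with a simpler design. Let $G'$ equal $I+E_1\otimes I_m$ on the variables of the sites and the identity elsewhere. It consists of $Rpm$ separate $3\times3$ blocks and an identity block. Define $X'=(G')^{1/2}$, and define $M'$ from $X'$ and the same sets $B_t$. The matrices $G',X',M'$ commute with $P$ and agree with $G,X,M$ on $\mathcal C^\perp$. So (4.1) becomes
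$$r(\lambda)=\lambda Xb^T+M'\epsilon+\rho,\qquad\rho\in\mathcal C,\quad|\rho|\le2|P\epsilon|.\tag{4.2}$$
Except with probability $O(s^{-1/4})$,
$$|\epsilon|^2\le2s,\qquad|P\epsilon|\le s^{1/4},\qquad|XM'\epsilon|_\infty,\ |X'M'\epsilon|_\infty\le2\sqrt{\log s}.$$
Each $j\notin B_T$ lies in a class of size $m$, so $|(X\rho)_j|\le|X\rho|/\sqrt m\le1$. By (i), its correlation under (4.2) is at most $\lambda/2+2\sqrt{\log s}+1$ in absolute value. Hence (4.2) persists down to $\lambda^+$. By (3.5), $h=r(\lambda^+)-M'\epsilon$ satisfies
$$|h|\le C\lambda^+\gamma^{-1}\sqrt{s/R}.$$

*2. Comparison below $\lambda^+$.* Put $\alpha=\hat\beta(\lambda)-\hat\beta(\lambda^+)$. Let $\alpha',r',\hat c'$ describe the FSW for the design $X'$ and the response $M'\epsilon$. Then $\alpha'(\lambda^+)=0$ and
$$\hat c-\hat c'=-G(\alpha-\alpha')+f,\qquad f=Xh+(X-X')M'P\epsilon-(G-G')P\alpha'.$$
By (2.2) and (2.3), $(|X(\alpha-\alpha')|^2)^\cdot\le8\sqrt s\,|f|$.

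Within a class the coordinates of $\alpha'(\lambda)$ are independent and symmetric, with bounded variance. Thus $\mathbb E|P\alpha'(\lambda)|^2\le Cs^{1/4}$. Except with probability $O(s^{-1/9})$, we therefore have $\int_0^{\lambda^+}|P\alpha'|\le s^{1/4}$. By (2.3) this also gives $\sup_\lambda|P\alpha'|^2\le4s^{3/4}$. Integrating the differential inequality yields
$$|X(\alpha-\alpha')|^2\le Cs\gamma^{-1}R^{-1/2}\log s .$$
Since $r-r'=h-X(\alpha-\alpha')-(X-X')P\alpha'$, we get $|r-r'|\le\sqrt s\,R^{-1/5}$. The vectors $r,r',\epsilon$ have norms $O(\sqrt s)$. So $SL'=|r'-\epsilon|^2$ satisfies
$$\sup_{\lambda\le\lambda^+}|SL(\lambda)-SL'(\lambda)|\le CsR^{-1/5}.\tag{4.3}$$

*3. The loss for the simpler design.* Every variable lies in some $B_t$, so $M'$ vanishes on the identity block. In a $3\times3$ block choose orthonormal coordinates in which the columns are
$$\mathbf x_1=(1,0,0),\qquad\mathbf x_2=(0,1,0),\qquad\mathbf x_3=(2\gamma,\gamma,\tau),\qquad\tau=\sqrt{1-5\gamma^2}.$$
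Here $M'$ projects out $\mathbf x_1,\mathbf x_3,\mathbf x_1,\mathbf x_2$ in turn. Hence
$$M'\epsilon=(0,0,\zeta),\qquad\zeta=v^T\epsilon,\qquad v=(0,-\gamma\tau,5\gamma^2),\qquad|v|^2=\gamma^2+20\gamma^4\le4\gamma^2 .$$
Suppose $\zeta>0$, and write $(\gamma_1,\gamma_2)=(2\gamma,\gamma)$. For $\lambda\le\tau\zeta$ the solution of (2.1) is given by
$$\alpha_i'=-(\gamma_i\alpha_3'-\lambda)^+\ \ (i=1,2),\qquad\tau\zeta-\alpha_3'+\sum_{i=1}^2\gamma_i(\gamma_i\alpha_3'-\lambda)^+=\lambda .$$
Indeed, $\alpha_3'$ increases as $\lambda$ decreases, because $5\gamma^2<1$. So $\alpha_2'\le0\le\alpha_3'$.

Let $\bar\epsilon=\mathbb E(\epsilon\mid M'\epsilon)$, which equals $\zeta v/|v|^2$ in this block. The inner products of $\bar\epsilon-M'\epsilon$ with $\mathbf x_1,\mathbf x_2,\mathbf x_3$ are
$$0,\qquad-\zeta\gamma\tau/|v|^2\le0,\qquad\zeta\tau(4\gamma^2/|v|^2-1)\ge0 .$$
The case $\zeta<0$ is symmetric. Summing over blocks gives $(X'\alpha')^T(\bar\epsilon-M'\epsilon)\ge0$, and therefore
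$$SL'(\lambda)-SL'(\lambda^+)\ge|X'\alpha'|^2+2(X'\alpha')^T(\epsilon-\bar\epsilon).$$
The vector $\epsilon-\bar\epsilon$ is independent of the path $\alpha'$ and has covariance at most $I$. By integration and (2.3), the supremum of the absolute value of the last term has mean at most $2\lambda^+\sqrt{2s}$. It is below $s^{3/4}$ except with probability $O(s^{-1/5})$.

The variance of $\tau\zeta$ is at least $\gamma^2/2$. Choose $\Lambda^2=c\gamma^2\log R$ with $c$ so small that $Pr(|\tau\zeta|\ge2\Lambda)\ge R^{-1/10}$. Then $\Lambda^2\asymp\delta^3\log s$ and $1\le\Lambda\le\lambda^+$. By (3.5) and Chebyshev's inequality, at least $csR^{-1/10}$ blocks have $|\tau\zeta|\ge2\Lambda$, except with probability $O(s^{-1/2})$.

For $\lambda\le\Lambda$ each such block contributes at least 1 to $|X'\alpha'|^2$, since the correlation of $\mathbf x_3$ has changed by at least $\Lambda$. With (4.3) we conclude that, except with probability $O(s^{-1/9})$,
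$$SL(\lambda)\ge SL(\lambda^+)+s^{9/10}\quad\text{for all }\lambda\le\Lambda.\tag{4.4}$$

*4. The superfluous variables.* Now add $q$ orthonormal columns orthogonal to the others. Their coefficients are independent standard normal variables $z_j$, soft thresholded at $\lambda$. They add $\sum_j((|z_j|-\lambda)^+)^2$ to the loss and leave the rest of the path unchanged.

Except with probability $2qe^{-\Lambda^2/2}$, we have $\max_j|z_j|<\Lambda$. Then (4.4) holds for the total loss. Every $\lambda$ in (a) thus exceeds $\Lambda$, and no superfluous variable has moved. Its loss is $O(s)$, so $|\hat\beta-\beta|=O(\sqrt s)$ and all important coefficients are positive. This proves (a).

For (b), let $\epsilon^*$ be the new noise, projected on the column space. Up to a constant, the criterion is $SL(\lambda)-2\epsilon^{*T}X\hat\beta(\lambda)$. By (2.3), the total variation of the second term on $[0,\lambda^+]$ has mean $O(\lambda^+\sqrt s)$. So (4.4) again forces $\lambda>\Lambda$, except with additional probability $O(s^{-1/5})$. Comparison with $\lambda=0$ gives $|X(\hat\beta-\beta)|\le|\epsilon|+2|\epsilon^*|$, which is $O(\sqrt s)$ except with probability $O(1/s)$. The important coefficients are therefore positive.

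For (c), suppose that a minimizer $\lambda^*$ for the Lasso or the Lars selects $S$. Then $\lambda^*\ge\max_j|z_j|$, so the superfluous part of the loss has derivative zero at $\lambda^*$. Near $\lambda^*$ every important variable has correlation $\pm\lambda$. The residual in their span is thus $\lambda u$, for a fixed $u$ with $|u|^2\ge s/2$. Let $\epsilon_S$ be the noise in that span. Stationarity gives $\lambda^*=u^T\epsilon_S/|u|^2$, which is at most 2 if $|\epsilon_S|^2\le2s$. Finally, $Pr(\max_j|z_j|\le2)\le0.96^q$ and $Pr(|\epsilon_S|^2>2s)\le2/s$. □

## 5 Designs closer to orthogonality

We return to an arbitrary design with $\|G-I\|\le\delta\le1/2$. The first lemma says that, once a variable has moved, its later increments depend only weakly on its own noise.

**Lemma 5.1.** *Fix $0<\ell<\lambda$ and let $g_j=\hat\beta_j(\ell)-\hat\beta_j(\lambda)$. At any $\mathbf y$ where $g_j$ is differentiable, $|\nabla g_j|\le C$. If variable $j$ has moved before level $\lambda$, then $|\nabla g_j|\le C\delta$ and $|\mathbf x_j^T\nabla g_j|\le C\delta^2$.*

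*Proof.* The first bound follows from the Lipschitz property of $r$. Write $\mathbf x_j=\omega\nu+\mathbf x^\circ$, where $\mathbf x^\circ$ lies in the span of the other columns and $\nu$ is a unit normal to that span. Then $\vartheta=|\mathbf x^\circ|\le\sqrt2\delta$, and we may take $\omega\ge1/\sqrt2$. Put $\xi=\omega\nu^Tr$ and $\varphi=\mathbf x^{\circ T}r$. Then
$$\hat c_j=\xi+\varphi,\qquad\dot\xi=-\omega^2b_j,\qquad g_j=(\xi(\lambda)-\xi(\ell))/\omega^2 .$$

Let $\Delta$ denote differences between the paths for $\mathbf y$ and a nearby $\mathbf y'$. Choose an interval above $\lambda$ on which $b_j\ne0$ is constant. By continuity, $\hat\beta'_j$ also changes in that direction over the interval. So $\Delta\hat c_j=0$ at some point of it, and there $|\Delta\xi|=|\Delta\varphi|$. By (2.2), $|\Delta\xi|$ cannot increase while it exceeds $\sup|\Delta\varphi|$. Hence
$$|\Delta g_j|\le4\sup|\Delta\varphi|\le4\vartheta\rho,$$
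where $\rho$ is the supremum, along the path, of the norm of the part of $\Delta r$ orthogonal to $\nu$. Since $\rho\le|\Delta\mathbf y|$, this gives $|\nabla g_j|\le C\delta$.

Now let $\Delta\mathbf y=t\nu$ with $t>0$. Keeping only the $j$th term of (2.2),
$$\tfrac12(|\Delta r|^2)^\cdot\le-|\Delta b_j||\Delta\hat c_j|\le-\omega^{-2}|\Delta\dot\xi|\,(|\Delta\xi|-\vartheta\rho)^+ .$$
So $|\Delta r|^2-\omega^{-2}((|\Delta\xi|-\vartheta\rho)^+)^2$ never increases. It starts at no more than $2t\vartheta\rho/\omega$, and it dominates the squared norm of the part of $\Delta r$ orthogonal to $\nu$. Thus $\rho\le2t\vartheta/\omega$ and $|\nu^T\nabla g_j|\le C\delta^2$. Since $|\mathbf x^{\circ T}\nabla g_j|\le C\delta^2$ as well, the lemma follows. □

**Lemma 5.2.** *Fix $0<\ell<\lambda$ and put $F=r(\lambda)-r(\ell)$. Let $N$ be the number of variables that move in $[\ell,\lambda]$, and $N_0$ the number of these that had not moved earlier. With probability at least $1-d^{-12}$,*
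$$\epsilon^TF\le|F|^2+C(\delta^2N+N_0+\log d).$$

*Proof.* We have $F=\sum_jg_j\mathbf x_j$, and $\nabla g_j=0$ almost everywhere on $\{g_j=0\}$. Lemma 5.1 therefore gives, almost surely,
$$|\mathrm{tr}\,\nabla F|+\|\nabla F\|_{\rm Frob}^2\le C(\delta^2N+N_0).$$
We use the standard Gaussian change of variables; see Üstünel & Zakai (2000). Since $F$ is 2-Lipschitz, $\epsilon\mapsto\epsilon-F/4$ is injective, and
$$\mathbb E\left[\det(I-\nabla F/4)\exp(\epsilon^TF/4-|F|^2/32)\right]\le1 .$$
For $\|B\|\le1/2$, the power series gives $\log\det(I-B)\ge-\mathrm{tr}\,B-\|B\|_{\rm Frob}^2$. Markov's inequality completes the proof. □

**Theorem 5.1.** *Suppose $\|G-I\|\le\delta\le1/2$, and $\beta$ has $s\ge1$ nonzero coefficients and at least one zero coefficient. The FSW tuned for prediction selects exactly $S$, in the sense of section 2, with probability at most*
$$C(\delta+s^{-1/2})\sqrt{\log d}.$$

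*Proof.* Enlarging $\delta$ if necessary, assume $\delta\ge s^{-1/2}$, and put $\kappa=\delta^2\log d$. Let $A$ be a large absolute constant, fixed below. The other constants do not depend on $A$. We may assume that $\kappa$ is small in terms of $A$, since otherwise the claim is trivial. Then $d$ is large and $1/d\le\sqrt\kappa$.

*1. The superfluous variables.* Let $\epsilon_S$ be the projection of $\epsilon$ on the important columns. The variables $z_j=\mathbf x_j^T(\epsilon-\epsilon_S)$, $j\notin S$, have covariance at least $I/2$. Write $z=z'+z''$, where $z''\sim N(0,I/2)$ is independent of $(\epsilon_S,z')$.

Let $\tilde c_j(t)$ be the correlation of $\mathbf x_j$ with the residual of the FSW run on $S$ alone. Until a superfluous variable moves, $\hat c_j=\tilde c_j$. For fixed $t$ and given $(\epsilon_S,z')$, the $\tilde c_j(t)$, $j\notin S$, are independent normal variables with variance $1/2$. Selecting $S$ at a level below $t$ requires $|\tilde c_j(t)|\le t$. So selection at a level below $2A\sqrt\kappa$ has probability at most $4A\sqrt\kappa$.

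Consider the grid of multiples of $\tau=d^{-4}$ in $(0,3d]$. For a grid point $\lambda\ge A\sqrt\kappa$, put $h=A\kappa/\lambda$ and $\lambda'=\lambda+\tau$. Then $\tau\ll h\le\lambda/A$, and $h(1+\lambda)$ is small. Call $j\notin S$ *near* if $\lambda'-3h\le|\tilde c_j(\lambda')|\le\lambda'$, and *outside* if $|\tilde c_j(\lambda')|>\lambda'$.

Conditionally, being near is no more likely than being outside. This is clear if the conditional mean lies outside $[-\lambda',\lambda']$. Otherwise the density varies by a factor below 2 over each near interval and the adjacent outer interval of length $6h$. By conditional independence,
$$\mathbb E\left[2^{\#\text{near}}\,1\{\text{none outside}\}\right]\le1 .$$

Hence, except with probability $O(1/d)$, three things hold: $|\epsilon|\le d$; the inequality of Lemma 5.2 holds for all pairs of grid points; and at each $\lambda$ as above, if no variable is outside, then at most $C\log d$ are near. It suffices to show that on this event no minimizer $\lambda^*\ge2A\sqrt\kappa$ selects $S$.

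*2. A consequence of optimality.* Suppose one does. Comparison with $SL(0)=|\epsilon|^2$ gives $\lambda^*\le|r(\lambda^*)|\le2d$. Let $\lambda$ be the grid point with $\lambda\le\lambda^*<\lambda'$. By (2.3), $SL(\lambda)\le SL(\lambda^*)+1$.

For $\ell<\lambda$ put $D(\ell)=\int_\ell^\lambda|u|^2$, and let $N(\ell),N_0(\ell)$ be as in Lemma 5.2. Take a grid point $\ell\in[\lambda-h,\lambda-h/2]$. By (2.3),
$$-1\le SL(\ell)-SL(\lambda)\le-\lambda D+2\epsilon^TF,\qquad|F|^2\le hD .$$
Therefore
$$\lambda D\le2hD+C(\delta^2N+N_0+\log d).\tag{5.1}$$

Below $\lambda^*$ we have $|u|^2\ge1/(2\delta^2)$. Indeed, if some variable has left the boundary, it did so with $b_j=0$ and $|((G-I)b)_j|\ge1$. Then $|u|^2\ge|b|^2/2\ge1/(2\delta^2)$, and $|u|$ never decreases. Otherwise all of $S$ is on the boundary, and $|u|^2\ge|a|^2/2\ge s/2$. It follows that $\log d\le4\lambda D/A$.

Every variable counted by $N_0$ is superfluous. If it is not near, its correlation changes by at least $h$ between $\lambda'$ and its first move. During that time its rate is $((G-I)b)_j$. By the Cauchy–Schwarz inequality, the number of such variables is at most
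$$\frac2h\int_\ell^{\lambda'}|(G-I)b|^2\le\frac{8\delta^2D}h\le\frac{8\lambda D}A .$$
For large $A$, (5.1) now reduces to
$$\lambda D(\ell)\le C\delta^2N(\ell).\tag{5.2}$$

*3. Too many variables must move.* Put $Y(\ell)=\int_\ell^\lambda N(t)\,dt$. If $j$ moves in $[\ell,\lambda]$, let $t_j$ be the highest level in this interval at which it does so. Then $|\hat c_j(t_j)|=t_j$ and $|\hat c_j(\ell)|\le\ell$, so $\int_\ell^{t_j}a_j^2\ge t_j-\ell$. Summing over $j$ gives $Y\le2D$.

With (5.2), at each grid point of $[\lambda-h,\lambda-h/2]$,
$$Y(\ell-\tau)\ge Y(\ell)+\tau N(\ell)\ge(1+c\tau\lambda/\delta^2)Y(\ell).$$
Here $\tau\lambda/\delta^2\le1$ and $h\lambda/\delta^2=A\log d$. Iterating gives $Y(\lambda-h)\ge d^{cA}Y(\lambda-h/2)$. But $1\le N\le d$ implies $Y(\lambda-h)\le2d\,Y(\lambda-h/2)$. For large $A$ this is a contradiction. □

## 6 Discussions

For fixed $q$ and $s\to\infty$, the success probability of the FSW tuned for prediction tends to zero on all problems with $\delta^2\log s\to0$. It tends to one on some problems as soon as $\delta^3\log s\to\infty$. The distance from orthogonality at which the conclusion of Leng, Lin & Wahba (2004) breaks down for the FSW thus lies between $(\log s)^{-1/2}$ and $(\log s)^{-1/3}$. We have not determined the exact exponent.

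For fixed $\delta$ the example tolerates a power of $s$ superfluous variables. More than a power is impossible when these are orthogonal to each other and to the rest. The important part of the loss has time derivative $2\sum_{j\in S}(b_j\mathbf x_j^T\epsilon-\lambda|b_j|)$. Success therefore requires $\max_{j\notin S}|z_j|\le\lambda^*\le\max_{j\in S}|\mathbf x_j^T\epsilon|$, which has probability at most $s/(q+1)$.

The example should not be read as advice to tune the FSW for prediction when the goal is selection. Its coefficients are chosen for the design, we do not control their range, and the analysis concerns infinitesimal steps. What it shows is that the similarity of the three procedures does not carry selection results from the Lasso to the FSW, even for condition numbers tending to one. The FSW has memory. Condition (2.1) makes its residual a sweeping process in the sense of Moreau (1977), and the first part of Lemma 5.1 is the usual estimate for the play operator of hysteresis theory (Krasnosel'skiĭ & Pokrovskiĭ 1989). The order in which the variables were updated decides how much noise has been fitted, and this can decide which model the tuning selects.
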